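# Benefits of Multiple Options in Preference-based Reinforcement Learning: A Short Proof by Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Yi and Oh (2025) showed that longer rankings speed up preference-based reinforcement learning. Under Plackett–Luce feedback, their algorithm M-AUPO has suboptimality gap $\tilde{\mathcal O}\big(\frac dT\sqrt{\sum_t 1/|S_t|}+\frac{d^2K^4e^{6B}}{T}\big)$. Here $d$ is the dimension, $T$ is the number of rounds, $S_t$ is the set of at most $K$ actions ranked in round $t$, and $B$ bounds the norm of the unknown parameter. Their analysis uses an imported confidence bound, a count of warm-up rounds, and matrix concentration. We give a short, self-contained proof for the same algorithm and step size, with an explicit regularization parameter that meets their requirement. We compute expectations under the learner's own model and pay for this with a likelihood ratio. The only probabilistic result we cite is Ville's inequality. The argument also reduces the second term to $d^2e^{2B}/T$.

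## 1 Introduction

In *preference-based reinforcement learning* (PbRL), a learner infers a reward from comparisons made by a labeler. This is a common way to align language models, and the labeler often ranks several answers at once [3, 4]. The early guarantees for ranking feedback did not improve with the length of the ranking [5, 6, 7]. Lee, Yi and Oh [1] obtained one that does, and its leading term is free of exponential dependence on $B$.

Most of their proof deals with one mismatch. M-AUPO scores a set of actions by the information it *expects* under its *estimated* model. Its design matrix grows by the information *realized* in a ranking drawn from the *true* model. To connect the two, [1] sets aside and counts the warm-up rounds, in which rewards are not yet known to accuracy $1/K$. It then compares the two ranking laws on the remaining rounds, and compares the design matrix with its expected version through a covering argument. This suggests a question:

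> *Can the benefit of longer rankings be proved without waiting for the estimated model to become accurate?*

It can. A likelihood ratio turns an exponential-moment bound under the estimated model into one under the true model. The total price is the learner's log-loss regret. The same device bounds that regret and gives the confidence bound. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs. Lemma numbers in the middle column refer to [1].

| Task | Lee, Yi and Oh [1] | This paper |
|---|---|---|
| Estimated versus true ranking law | Warm-up rounds and their count (Lemma C.4) | A likelihood ratio |
| Expected versus realized information | Second design matrix, matrix concentration, covering (Lemmas C.2, C.3, E.3–E.5) | The same likelihood ratio |
| Slope of the sigmoid | Warm-up rounds | One pointwise inequality |
| Confidence bound | Imported from [2], which uses Gaussian mixtures | Proved directly |
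| Non-leading term | $d^2K^4e^{6B}/T$ | $d^2e^{2B}/T$ |

The paper makes three contributions.

- **A three-step proof.** Given one estimation bound (Proposition 1), the main theorem of [1] follows from one pointwise inequality and two scalar supermartingales.
- **A direct estimation bound.** We prove Proposition 1 from the projection inequality, for the update exactly as stated in [1].
- **A smaller non-leading term.** The factor $K^4e^{6B}$ becomes $e^{2B}$.

## 2 Related Works

**Preference-based learning.** The algorithm and the theorem are due to [1], and we keep two ideas from their proof. First, the optimal action and the returned action have nearly equal rewards once their difference is well estimated, so the sigmoid has constant slope there. Second, the Cauchy–Schwarz inequality is applied with weights $|S_t|$. Confining $e^B$ to a non-leading term goes back to logistic bandits [8, 9]. Ben Yahmed et al. [10] do this for pairwise feedback with general reward classes. Bounding the final policy's error by the uncertainty of every earlier round follows Zanette et al. [11]; Liu et al. [12] give a logistic version.

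**Online confidence bounds.** Our starting inequality is that of the online Newton step [13]. It was used to build confidence sets in [14, 15], with a loss exponential in $B$. The later analyses in [2, 16, 17, 18] avoid this loss by comparing the iterates with a Gaussian mixture predictor. We use the likelihood ratio of the iterates themselves.

**Change of measure.** Sequential likelihood ratios and Ville's inequality [19] are standard tools for confidence sets [20, 21]. Paying an estimation error to exchange the learner's model for the true one is a basic step in Foster et al. [22]. We also use, and reprove, the elliptical potential argument [23], a self-concordance bound in the style of [2, 24], and a case of the Gibbs variational inequality.

## 3 Problem Setting and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$. The sigmoid $\mu(w)=1/(1+e^{-w})$ has derivative $\dot\mu(w)\ge e^{-|w|}/4$. As in [1], $\tilde{\mathcal O}$ omits logarithms and powers of $B$.

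Let $\mathcal X$ be a set of contexts and $\mathcal A$ a finite set of actions.

**Assumption 1.** The reward of action $a$ in context $x$ is $\phi(x,a)^\top\theta^\star$. The features $\phi(x,a)\in\mathbb R^d$ are known and have norm at most $1$. The unknown $\theta^\star$ lies in $\Theta=\{\theta:\|\theta\|\le B\}$, where $B\ge1$.

In round $t$, a context $x_t\sim\rho$ is drawn independently of the past. The learner offers an *assortment* $S_t\subseteq\mathcal A$ with $2\le|S_t|\le K$. It then observes a ranking $\sigma_t\sim\mathbb P_t(\cdot\mid S_t;\theta^\star)$ from the following model [25, 26].

**Definition 1 (Plackett–Luce model).** For an ordering $\sigma$ of $S$, put $S^{(j)}_\sigma=\{\sigma_j,\dots,\sigma_{|S|}\}$. Then
$$
\mathbb P_t(\sigma\mid S;\theta)=\prod_{j=1}^{|S|}P_t(\sigma_j\mid S^{(j)}_\sigma;\theta),
\qquad
P_t(a\mid S;\theta)=\frac{\exp(\phi(x_t,a)^\top\theta)}{\sum_{a'\in S}\exp(\phi(x_t,a')^\top\theta)} .
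$$

A ranking is thus drawn in *stages*, one action at a time. Let $\pi^\star(x)$ maximize the reward in context $x$. The policy $\widehat\pi_T$ returned after $T$ rounds is judged by
$$
\operatorname{SubOpt}(T)=\mathbb E_{x\sim\rho}\,\Delta(x),
\qquad
\Delta(x)=\big(\phi(x,\pi^\star(x))-\phi(x,\widehat\pi_T(x))\big)^\top\theta^\star .
$$

### 3.1 Loss Function

Put $\ell^{(j)}_{t,\sigma}(\theta)=-\log P_t(\sigma_j\mid S^{(j)}_\sigma;\theta)$ and $\ell_{t,\sigma}=\sum_j\ell^{(j)}_{t,\sigma}$. We omit $\sigma$ when it is the observed ranking. With $a\sim P_t(\cdot\mid S^{(j)}_\sigma;\theta)$,
$$
\nabla\ell^{(j)}_{t,\sigma}(\theta)=\mathbb E\,\phi(x_t,a)-\phi(x_t,\sigma_j),
\qquad
\nabla^2\ell^{(j)}_{t,\sigma}(\theta)=\operatorname{Cov}\phi(x_t,a). \tag{1}
$$
The gradient has norm at most $2$. The Hessian is positive semidefinite, has trace at most $1$, and is determined before $\sigma_j$ is drawn.

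### 3.2 Online Parameter Estimation

The estimator of [1] starts from $\widehat\theta_1\in\Theta$ and $H_1=\lambda I$. In round $t$ it sets $\widehat\theta_t^{(1)}=\widehat\theta_t$ and, for $j=1,\dots,|S_t|$, computes
$$
\begin{aligned}
\tilde H_t^{(j)}&=H_t+\eta\sum_{i\le j}\nabla^2\ell_t^{(i)}(\widehat\theta_t^{(i)}),\\
\widehat\theta_t^{(j+1)}&=\operatorname*{argmin}_{\theta\in\Theta}\ \langle\nabla\ell_t^{(j)}(\widehat\theta_t^{(j)}),\theta\rangle+\frac1{2\eta}\|\theta-\widehat\theta_t^{(j)}\|^2_{\tilde H_t^{(j)}} .
\end{aligned}\tag{2}
$$
The round ends with
$$
\widehat\theta_{t+1}=\widehat\theta_t^{(|S_t|+1)},\qquad
H_{t+1}=H_t+\sum_{j=1}^{|S_t|}\nabla^2\ell_t^{(j)}(\widehat\theta_t^{(j+1)}). \tag{3}
$$

## 4 M-AUPO: Maximizing Average Uncertainty

By (1), the *average uncertainty* defined in [1] can be written as
$$
f_t(S)=\frac1{|S|}\,\mathbb E_{\sigma\sim\mathbb P_t(\cdot\mid S;\widehat\theta_t)}X_t(\sigma),
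\qquad
X_t(\sigma)=\operatorname{tr}\!\big(H_t^{-1}\nabla^2\ell_{t,\sigma}(\widehat\theta_t)\big). \tag{4}
$$
M-AUPO builds $S_t$ from a pair that maximizes $f_t$. It adds actions greedily as long as $f_t$ does not decrease, up to size $K$. It updates by (2)–(3), and finally returns $\widehat\pi_T(x)\in\operatorname{argmax}_a\phi(x,a)^\top\widehat\theta_{T+1}$.

We need only one property of this rule. For any context $x$, let
$$
F_t(x)=\max\Big\{\tfrac12\,\dot\mu(\psi^\top\widehat\theta_t)\,\|\psi\|^2_{H_t^{-1}}\ :\ \psi=\phi(x,a)-\phi(x,a'),\ a,a'\in\mathcal A\Big\}.
$$
A pair with feature difference $\psi$ has Hessian $\dot\mu(\psi^\top\theta)\psi\psi^\top$. Hence $F_t(x_t)$ is the score of the initial pair, and
$$
f_t(S_t)\ge F_t(x_t). \tag{5}
$$

## 5 Main Results

Fix $T\ge1$ and $\delta\in(0,1]$. Throughout,
$$
\eta=\tfrac12(1+3\sqrt2B),\qquad \lambda\ge10^5\eta K,\qquad L=\log(7/\delta),\qquad \gamma=\lambda+d\log(1+T)+L. \tag{6}
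$$
Numerical constants are not optimized. We first state the estimation bound, which is proved in Appendix A.2.

**Proposition 1 (Online confidence and log-loss regret).** Under Assumption 1 and (6), with probability at least $1-5\delta/7$,
$$
\max_{t\le T+1}\|\widehat\theta_t-\theta^\star\|_{H_t}\le\beta:=3\eta\sqrt\gamma
\qquad\text{and}\qquad
\sum_{t=1}^T\big(\ell_t(\widehat\theta_t)-\ell_t(\theta^\star)\big)\le451\,\eta\gamma .
$$

**Theorem 1 (Suboptimality gap).** There is an absolute constant $C$ such that, under Assumption 1 and (6), with probability at least $1-\delta$, M-AUPO satisfies
$$
\operatorname{SubOpt}(T)\le C\left(\frac{B\gamma}{T}\sqrt{\sum_{t=1}^T\frac1{|S_t|}}+\frac{B^2e^{2B}\gamma^2}{T}\right). \tag{7}
$$
In particular, let $\lambda_0=d\log(KT/\delta)+\eta(B+d)$, and set $\lambda=\max\{c\lambda_0,\,10^5\eta K\}$ for any constant $c>0$. If $T\ge e^{K/d}$, then
$$
\operatorname{SubOpt}(T)=\tilde{\mathcal O}\left(\frac dT\sqrt{\sum_{t=1}^T\frac1{|S_t|}}+\frac{d^2e^{2B}}{T}\right). \tag{8}
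$$

**Discussion of Theorem 1.** Theorem 1 of [1] has the same model, algorithm, step size and range $T\ge e^{K/d}$. Its conclusion is (8) with $K^4e^{6B}$ in place of $e^{2B}$.

That theorem prescribes $\lambda=\Omega(\lambda_0)$, and our choice meets the prescription. For $K\le B+d$, the condition $\lambda\ge10^5\eta K$ only fixes the unspecified absolute constant. For $B+d<K\le d\log T$, our $\lambda$ may exceed $\lambda_0$ by a factor $\mathcal O(\min\{B,\log T\})$, which $\tilde{\mathcal O}$ absorbs. We make no claim for smaller $\lambda$. The argument in [1] also needs $\lambda$ to grow with $K$: it applies matrix concentration to Hessians divided by $K$, for which the regularizer is of order $\lambda/K$.

**Proof sketch of Theorem 1.** Appendix A.1 carries out three steps.

**1) The pair score bounds the gap.** For every $x$ and every $t$, the confidence bound gives $\Delta(x)\lesssim\beta\sqrt{F_t(x)}+e^{2B}\beta^2F_t(x)$.

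**2) The scores have a small sum.** Under the learner's model, $|S_t|f_t(S_t)$ is the mean of $X_t$. A likelihood ratio bounds the sum of these means in terms of $\sum_tX_t(\sigma_t)$ and the log-loss regret. This gives $\sum_t|S_t|f_t(S_t)\lesssim\gamma$.

**3) Averaging over contexts.** The function $F_t$ is fixed before $x_t$ is drawn. We may therefore replace $x\sim\rho$ by $x_t$ in Step 1, and finish by Cauchy–Schwarz.

**Remark 1.** The proof also addresses two points in [1]. First, the metric in [2] gives weight $\eta$ to the current Hessian only, whereas (2) gives it to every Hessian seen so far in the round. The confidence bound of [2] therefore does not apply verbatim, and Proposition 1 treats (2) itself. Second, the sequence to which [1] applies the Azuma–Hoeffding inequality involves $\widehat\pi_T$, which depends on later rounds. Step 3 uses only functions determined by the past.

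## 6 Conclusion

The benefit of longer rankings follows from three facts. The best pair score controls the gap, the greedy rule preserves that score on average over $|S_t|$ stages, and the sum of the stage scores is controlled by a log-determinant and the log-loss regret. We have not revisited the rank-breaking variant or the lower bound of [1].

# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of Theorem 1

**Useful definitions.** Put $\varepsilon=10^{-5}$ and $\alpha=e^{4\varepsilon}$. Then $\eta K/\lambda\le\varepsilon$ and $\max\{2.5,\,2B\}\le\eta\le3B$. The *iterates of round $t$* are $\widehat\theta_t^{(1)},\dots,\widehat\theta_t^{(|S_t|+1)}$. Three standard facts are collected in Appendix B.

**Key lemma.** The following deterministic statement is proved in Appendix A.2.1.

**Lemma A.1 (Stability and elliptical potential).**

(i) Any two iterates $\theta,\theta'$ of round $t$ satisfy $\|\theta-\theta'\|\le2\varepsilon$ and $\nabla^2\ell_t^{(j)}(\theta)\preceq\alpha\nabla^2\ell_t^{(j)}(\theta')$ for all $j$.

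(ii) If each $\theta_{t,j}$ is an iterate of round $t$, then $\sum_{t\le T}\sum_{j}\operatorname{tr}\big(H_t^{-1}\nabla^2\ell_t^{(j)}(\theta_{t,j})\big)\le3\gamma$.

*Proof of Theorem 1.* We intersect the event of Proposition 1 with two events from Lemma B.1, each of which fails with probability at most $\delta/7$.

**1) The pair score bounds the gap.** Fix $x\in\mathcal X$ and $t\le T$. Put $\psi=\phi(x,\pi^\star(x))-\phi(x,\widehat\pi_T(x))$ and $\omega=\beta\|\psi\|_{H_t^{-1}}$. Since $\psi^\top\widehat\theta_{T+1}\le0$ and $H_{T+1}\succeq H_t$,
$$
0\le\Delta(x)\le\psi^\top(\theta^\star-\widehat\theta_{T+1})\le\omega,
\qquad
|\psi^\top\widehat\theta_t|\le\Delta(x)+|\psi^\top(\widehat\theta_t-\theta^\star)|\le2\omega .
$$
Also $|\psi^\top\widehat\theta_t|\le2B$. The definition of $F_t$ and the bound $\dot\mu(w)\ge e^{-|w|}/4$ give
$$
\omega^2\le8\,e^{2\min\{\omega,B\}}\beta^2F_t(x).
$$
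If $\omega\le1$, take square roots. Otherwise use $\omega\le\omega^2$. As $\Delta(x)\le2B$, in both cases
$$
\Delta(x)\le h_t(x):=\min\Big\{2B,\ 8\beta\sqrt{F_t(x)}+8e^{2B}\beta^2F_t(x)\Big\}. \tag{A.1}
$$

**2) The scores have a small sum.** Condition on the past, $x_t$ and $S_t$. The ratio of the learner's probability of $\sigma_t$ to its true probability is $e^{\ell_t(\theta^\star)-\ell_t(\widehat\theta_t)}$. Since $0\le\eta X_t\le\eta K/\lambda\le1$, Lemma B.2 and (4) give
$$
\mathbb E\Big[e^{\ell_t(\theta^\star)-\ell_t(\widehat\theta_t)-\eta X_t(\sigma_t)}\Big]
=\mathbb E_{\sigma\sim\mathbb P_t(\cdot\mid S_t;\widehat\theta_t)}\,e^{-\eta X_t(\sigma)}
\le e^{-\eta|S_t|f_t(S_t)/2}.
$$
Lemma B.1, followed by Lemma A.1(ii) and Proposition 1, yields
$$
\frac\eta2\sum_{t=1}^T|S_t|f_t(S_t)\le\eta\sum_{t=1}^TX_t(\sigma_t)+\sum_{t=1}^T\big(\ell_t(\widehat\theta_t)-\ell_t(\theta^\star)\big)+L\le455\,\eta\gamma .
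$$
By (5),
$$
\sum_{t=1}^T|S_t|\,F_t(x_t)\le910\,\gamma . \tag{A.2}
$$

**3) Averaging over contexts.** The function $h_t/(2B)$ takes values in $[0,1]$ and is determined before $x_t$ is drawn. By Lemma B.2, we may apply Lemma B.1 to $\big(\tfrac12\mathbb E_{x\sim\rho}h_t(x)-h_t(x_t)\big)/(2B)$. Together with (A.1), this gives
$$
T\cdot\operatorname{SubOpt}(T)\le\sum_{t=1}^T\mathbb E_{x\sim\rho}h_t(x)\le2\sum_{t=1}^Th_t(x_t)+4BL .
$$
By Cauchy–Schwarz and (A.2),
$$
\sum_{t=1}^Th_t(x_t)\le8\beta\sqrt{910\,\gamma\sum_{t=1}^T\frac1{|S_t|}}+8e^{2B}\beta^2\cdot910\,\gamma .
$$
Since $\beta\le9B\sqrt\gamma$ and $1\le L\le\gamma$, this proves (7). If $T\ge e^{K/d}$, then $K\le d\log T$. The stated choice of $\lambda$ then gives $\gamma=\tilde{\mathcal O}(d)$, and (8) follows. ∎

### A.2 Proofs of Lemma A.1 and Proposition 1

Within a round we drop the index $t$. Write $m=|S_t|$, $H=H_t$, $\ell_j=\ell_t^{(j)}$, $\theta_j=\widehat\theta_t^{(j)}$ and $A_j=\tilde H_t^{(j)}$, with $A_0=H$. Put
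$$
g_j=\nabla\ell_j(\theta_j),\qquad V_j=\nabla^2\ell_j(\theta_j),\qquad q_j=\eta\|g_j\|^2_{H^{-1}}\le4\eta/\lambda\le2\varepsilon .
$$
The update (2) projects $\theta_j-\eta A_j^{-1}g_j$ onto $\Theta$ in the $A_j$-norm. Projection does not increase the distance to any $u\in\Theta$, and $A_j\succeq H$. Hence
$$
\|\theta_{j+1}-u\|^2_{A_j}\le\|\theta_j-u\|^2_{A_j}-2\eta\langle g_j,\theta_j-u\rangle+\eta q_j . \tag{A.3}
$$
Since $A_j=A_{j-1}+\eta V_j$, this telescopes. For every $k\le m$,
$$
\|\theta_{k+1}-u\|^2_{A_k}\le\|\theta_1-u\|^2_H+\eta\sum_{j\le k}\Big(\|\theta_j-u\|^2_{V_j}-2\langle g_j,\theta_j-u\rangle+q_j\Big). \tag{A.4}
$$

#### A.2.1 Proof of Lemma A.1

Taking $u=\theta_j$ in (A.3) gives $\|\theta_{j+1}-\theta_j\|\le2\eta/\lambda$. A round has at most $K$ steps, so (i) follows from Lemma B.3.

For (ii), let $y_t=\operatorname{tr}(H_t^{-1}(H_{t+1}-H_t))\le K/\lambda\le1$. We have $\det(I+G)\ge1+\operatorname{tr}G$ for $G\succeq0$, and $y\le2\log(1+y)$ on $[0,1]$. Also $H_{T+1}\preceq(\lambda+KT)I$. Therefore
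$$
\sum_{t\le T}y_t\le2\log\frac{\det H_{T+1}}{\det H_1}\le2d\log(1+T).
$$
By (i), the sum in (ii) is at most $\alpha\sum_ty_t\le3\gamma$. ∎

#### A.2.2 Proof of Proposition 1

Let $z_j=\theta_j-\theta^\star$ be the error, and let $D_j=\theta_j-\theta_1$ be the drift within the round. Condition on everything before the draw at stage $j$; this fixes $m,H,V_j,z_j$ and $D_j$. Let $\mathbb E_j$ denote expectation over that draw under $\theta^\star$, and $\widehat{\mathbb E}_j$ expectation under $\theta_j$. By (1), $\widehat{\mathbb E}_jg_j=0$ and $\widehat{\mathbb E}_jg_jg_j^\top=V_j$.

Put $\Lambda_j(v)=\log\widehat{\mathbb E}_je^{\langle g_j,v\rangle}$. Definition 1 gives the identity
$$
\ell_j(\theta_j-v)=\ell_j(\theta_j)-\langle g_j,v\rangle+\Lambda_j(v). \tag{A.5}
$$
Thus $\nabla^2\Lambda_j(v)=\nabla^2\ell_j(\theta_j-v)$ lies between $0$ and $I$. As $\Lambda_j$ and its gradient vanish at $0$, we have $0\le\Lambda_j(v)\le\|v\|^2/2$.

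**Lemma A.2.** At every stage:

(i) $\Lambda_j(z_j)-\Lambda_j(z_j/2)\ge\|z_j\|^2_{V_j}/(2+8B)$.

(ii) $z_j^\top V_jv\le\Lambda_j(z_j)+\|v\|^2$ whenever $\|v\|<1/2$.

*Proof.* (i) Let $\varphi(s)=\Lambda_j(sz_j)$. Since $\|z_j\|\le2B$, Lemma B.3 gives $\varphi''(s)\ge e^{-4Bs}\|z_j\|_{V_j}^2$ for $s\ge0$. By convexity, and because $e^{2B}\ge1+4B$ for $B\ge1$,
$$
\varphi(1)-\varphi(\tfrac12)\ge\tfrac12\varphi'(\tfrac12)\ge\frac{1-e^{-2B}}{8B}\|z_j\|^2_{V_j}\ge\frac{\|z_j\|^2_{V_j}}{2+8B}.
$$

(ii) The variable $p=1+\langle g_j,v\rangle$ is positive and $\widehat{\mathbb E}_jp=1$. Jensen's inequality for the density $p$, and $\log p\le\langle g_j,v\rangle$, give
$$
\Lambda_j(z_j)\ge\widehat{\mathbb E}_j\big[p\,(\langle g_j,z_j\rangle-\log p)\big]\ge\widehat{\mathbb E}_j\big[p\,\langle g_j,z_j-v\rangle\big]=v^\top V_j(z_j-v).
$$
Finally, $V_j\preceq I$. ∎

We now prove the proposition. Fix $t\le T$. An unmarked sum runs over all stages of rounds $1,\dots,t$, each round with its own $m$ and $D_{m+1}$. Define
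$$
R=2L+\sum\langle g_j,z_j\rangle,\qquad M=\sum\big(\|D_j\|^2+\|D_{m+1}\|^2\big).
$$
We bound every error term by a multiple of $R$, up to $\mathcal O(\eta\gamma)$. The negative term in (A.4) then absorbs them all.

**1) Change of measure.** By (A.5) with $v=z_j$, the ratio of the learner's probability of the draw to its true probability is $e^{\Lambda_j(z_j)-\langle g_j,z_j\rangle}$. So for any function $Y_j$ of the past and the draw,
$$
\mathbb E_j\,e^{Y_j+\Lambda_j(z_j)-\langle g_j,z_j\rangle}=\widehat{\mathbb E}_j\,e^{Y_j}.
$$
By Lemma B.1, with probability at least $1-\delta/7$, simultaneously for all $t$,
$$
\sum\Big(Y_j+\Lambda_j(z_j)-\log\widehat{\mathbb E}_je^{Y_j}\Big)\le R-L. \tag{A.6}
$$
We apply (A.6) to five choices of $Y_j$. Below, $w_j=(2m-j)/K\in[0,2]$.

| | $Y_j$ | Bound on $\log\widehat{\mathbb E}_je^{Y_j}$ | Consequence |
|---|---|---|---|
| (a) | $0$ | $0$ | $0\le\sum\Lambda_j(z_j)\le R$ |
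| (b) | $\frac12\langle g_j,z_j\rangle$ | $\Lambda_j(z_j/2)$ | $\sum\lVert z_j\rVert_{V_j}^2\le(1+4B)R$ |
| (c) | $q_j/(2\varepsilon)$ | $\frac\eta\varepsilon\operatorname{tr}(H^{-1}V_j)$ | $\sum q_j\le2\varepsilon R+6\eta\gamma$ |
| (d) | $-w_j\langle g_j,D_j\rangle$ | $2\lVert D_j\rVert^2$ | $-\sum w_j\langle g_j,D_j\rangle\le R+2M$ |
| (e) | $-\langle g_j,D_j\rangle$ | $\frac12\lVert D_j\rVert^2$ | $-\sum\langle g_j,D_j\rangle\le R+M/2$ |

Row (b) uses $\sum Y_j=R/2-L$ and Lemma A.2(i). Row (c) uses $Y_j\in[0,1]$, Lemma B.2 and Lemma A.1(ii). Rows (d) and (e) use $\Lambda_j(v)\le\|v\|^2/2$. In (c)–(e) we dropped $\Lambda_j(z_j)\ge0$. All five rows hold with probability at least $1-5\delta/7$, and the rest of the proof is deterministic.

**2) The drift is small.** Take $u=\theta_1$ in (A.4). Since $A_k\succeq(\eta K/\varepsilon)I$ and $V_j\preceq I$,
$$
\|D_{k+1}\|^2\le\frac\varepsilon K\sum_{j\le k}\big(\|D_j\|^2-2\langle g_j,D_j\rangle+q_j\big).
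$$
Add these inequalities for $k=1,\dots,m-1$, together with $m$ copies of the one for $k=m$. Stage $j$ is then counted $2m-j$ times. Summing over rounds and using $D_1=0$, (c) and (d), we get
$$
M\le\varepsilon\sum w_j\big(\|D_j\|^2-2\langle g_j,D_j\rangle+q_j\big)\le2\varepsilon\big(3M+(1+2\varepsilon)R+6\eta\gamma\big).
$$
Hence
$$
M\le3\varepsilon(R+6\eta\gamma). \tag{A.7}
$$

**3) The error is small.** Put $\Phi_s=\|\widehat\theta_s-\theta^\star\|^2_{H_s}$, so that $\Phi_1\le4B^2\lambda\le\eta^2\gamma$. In round $s$, Lemma A.1(i) gives
$$
H_{s+1}\preceq H+\alpha\sum_{j\le m}V_j=A_m-(\eta-\alpha)\sum_{j\le m}V_j .
$$
Apply Lemma A.2(ii) with $v=100(D_j-D_{m+1})$, whose norm is at most $200\varepsilon$. Since $z_{m+1}=z_j-(D_j-D_{m+1})$,
$$
\|z_j\|^2_{V_j}-\|z_{m+1}\|^2_{V_j}\le2z_j^\top V_j(D_j-D_{m+1})\le\frac{\Lambda_j(z_j)}{50}+400\big(\|D_j\|^2+\|D_{m+1}\|^2\big).
$$
Combine these two displays with (A.4) for $u=\theta^\star$ and $k=m$, noting that $0\le\eta-\alpha\le\eta$. Summing over rounds gives
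$$
\frac{\Phi_{t+1}-\Phi_1}{2\eta}\le\frac\alpha{2\eta}\sum\|z_j\|^2_{V_j}-(R-2L)+\frac12\sum q_j+\frac1{100}\sum\Lambda_j(z_j)+200M .
$$
For $B\ge1$ we have $\frac{\alpha(1+4B)}{2\eta}\le\frac{5\alpha}{1+3\sqrt2}<0.96$. Inserting (a), (b), (c) and (A.7), and using $2L\le0.8\,\eta\gamma$,
$$
\frac{\Phi_{t+1}}{2\eta}\le(0.96-1+\varepsilon+0.01+0.006)R+(0.5+0.8+3+0.036)\eta\gamma\le-\frac R{50}+\frac92\eta\gamma .
$$
Both $\Phi_{t+1}$ and $R$ are nonnegative. Hence $\Phi_{t+1}\le9\eta^2\gamma$, which is the confidence bound, and $R\le225\,\eta\gamma$. By (A.7), $M\le\eta\gamma$.

Finally, (A.5) at $v=D_j$ and at $v=z_j$ gives
$$
\ell_j(\theta_1)-\ell_j(\theta^\star)=\langle g_j,z_j\rangle-\Lambda_j(z_j)-\langle g_j,D_j\rangle+\Lambda_j(D_j).
$$
Take $t=T$ and sum. By (e), the log-loss regret is at most $R+(R+M/2)+M/2\le451\,\eta\gamma$. ∎

## B Technical Lemmas

**Lemma B.1 (Ville's inequality [19]).** Let real random variables $\xi_n$ be adapted to a filtration $(\mathcal F_n)$ and satisfy $\mathbb E[e^{\xi_n}\mid\mathcal F_{n-1}]\le1$. Then, with probability at least $1-e^{-L}$, we have $\sum_{i\le n}\xi_i\le L$ for all $n$.

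When we apply this to stages, we pad each round to $K$ stages with $\xi=0$.

**Lemma B.2.** If $Y\in[0,1]$, then $\log\mathbb Ee^{Y}\le2\,\mathbb EY$ and $\log\mathbb Ee^{-Y}\le-\mathbb EY/2$.

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Take expectations and use $\log(1+s)\le s$. ∎

**Lemma B.3.** For all $\theta,\theta'\in\mathbb R^d$, we have $\nabla^2\ell_t^{(j)}(\theta)\preceq e^{2\|\theta-\theta'\|}\nabla^2\ell_t^{(j)}(\theta')$.

*Proof.* By (1), each $\log P_t(a\mid S;\theta)$ is $2$-Lipschitz in $\theta$. So each probability under $\theta$ is at most $e^{2\|\theta-\theta'\|}$ times its value under $\theta'$. For $Z=v^\top\phi(x_t,a)$ with any $v\in\mathbb R^d$,
$$
\operatorname{Var}_\theta Z\le\mathbb E_\theta(Z-\mathbb E_{\theta'}Z)^2\le e^{2\|\theta-\theta'\|}\operatorname{Var}_{\theta'}Z .
$$
The claim follows from the covariance formula in (1). ∎
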